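\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathbb A}\newcommand{\X}{\mathbb X}\newcommand{\Y}{\mathbb Y}
\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\qto}{\to_{\mathrm q}}
\DeclareMathOperator{\CSP}{CSP}\DeclareMathOperator{\qCSP}{CSP_q}
\DeclareMathOperator{\qPol}{qPol}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diff}{Diff}

\title{Quantum Constraint Satisfaction Realises\\ Every Recursively Enumerable Degree}
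\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
Ciardo, Joubert, and Mottet proved that the quantum CSP of a finite structure is undecidable when its classical CSP is hard and its quantum polymorphisms are non-contextual, and that every Boolean quantum CSP is in $\mathsf P$ or undecidable. We determine the Turing degrees that occur without these restrictions, in the same model of perfect, finite-dimensional, oracular strategies. For every recursively enumerable language $L$, we construct a finite structure whose classical CSP is NP-complete and whose quantum CSP is $L$-hard under polynomial-time reductions and lies in $\Pi_2^p$ relative to $L$. Hence the degrees of quantum CSPs are exactly the recursively enumerable degrees. In particular, the Boolean dichotomy fails over general finite domains: some quantum CSPs are PSPACE-complete, some are EXP-complete, and some are undecidable without being RE-complete.
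\end{abstract}

\section{Introduction}

Fix a finite relational structure $\A$. In the problem $\qCSP(\A)$, one is given a system of $\A$-constraints and asks whether two provers with finite-dimensional entanglement can convince a verifier, with certainty, that the system is satisfiable. Without entanglement this is the classical problem $\CSP(\A)$, which is always in $\mathsf P$ or NP-complete~\cite{Bul,Zhuk}.

The results on the quantum problem have so far suggested a similar picture. Entanglement gives no advantage for structures of bounded width, whose quantum CSPs are therefore in $\mathsf P$~\cite{AKS,BZ,Cia24}. It does give an advantage for every other structure~\cite{Cia26}. The quantum versions of linear equations modulo $2$, of 3SAT, and of 3-colouring are all undecidable~\cite{Slo,MIP,CM}.

Ciardo, Joubert, and Mottet~\cite{CJM} developed an algebraic theory of these problems based on \emph{quantum polymorphisms}. They showed that $\A$ has a commutativity gadget in the sense of Ji~\cite{Ji} exactly when its quantum polymorphisms are non-contextual. Their undecidability criterion~\cite[Theorem~7]{CJM} says that, for such $\A$, classical hardness makes $\qCSP(\A)$ undecidable; in fact, it makes it RE-complete. They also proved that Boolean quantum CSPs are in $\mathsf P$ or undecidable~\cite[Corollary~12]{CJM}. The characterisation of gadgets has since been extended to other models of entanglement~\cite{CDZ}, and undecidability has been proved for many graphs from association schemes~\cite{CHJKM} and for non-oracular colouring~\cite{KN}; see also~\cite{Culf}. To our knowledge, no quantum CSP with a finite template was known to be decidable but outside $\mathsf P$, or undecidable but not RE-complete.

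In this work we remove the non-contextuality hypothesis and classify the Turing degrees that result. Under the hypothesis, a classically hard structure can only have the degree of the halting problem. Without it, \emph{every} recursively enumerable degree occurs. Our bounds are also fine enough to give complete problems for PSPACE and EXP. Thus, the classical dichotomy theorem has no analogue for finite-dimensional quantum CSPs over arbitrary finite structures.

\section{Overview of results and techniques}

\subsection{The degrees of quantum CSPs}

The following is our main result.

\begin{theorem}\label{main}
For every recursively enumerable language $L\subseteq\{0,1\}^*$ there is a finite relational structure $\A$, with relations of arity at most three, such that
\begin{enumerate}
\item[$(i)$] $\CSP(\A)$ is NP-complete;
\item[$(ii)$] $L$ has a polynomial-time many-one reduction to $\qCSP(\A)$;
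\item[$(iii)$] $\qCSP(\A)\in(\Pi_2^p)^L$.
\end{enumerate}
If $(i)$ is dropped, all relations can be taken to be binary.
\end{theorem}

Every quantum CSP is recursively enumerable, since the existence of a solution in a given dimension is a first-order statement over the reals. Together with the Friedberg--Muchnik theorem~\cite{Soare}, this gives the next consequence.

\begin{corollary}\label{degrees}
The Turing degrees of the problems $\qCSP(\A)$, for $\A$ finite, are exactly the recursively enumerable degrees. Some of these problems are undecidable and not RE-complete, some are PSPACE-complete, and some are EXP-complete. The last ones are decidable and, unconditionally, not in $\mathsf P$.
\end{corollary}

A homomorphism $\qPol(\A)\to\qPol(\mathbb B)$ of quantum polymorphism minions reduces $\qCSP(\mathbb B)$ to $\qCSP(\A)$~\cite[Theorem~3]{CJM}. We therefore obtain undecidable cases that cannot be reached by any such reduction from quantum 3SAT.

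\begin{corollary}
There is a finite structure $\A$ such that $\qCSP(\A)$ is undecidable, but $\qPol(\A)$ has no minion homomorphism to $\qPol(\mathbb B)$ for any finite $\mathbb B$ whose quantum CSP is RE-complete.
\end{corollary}

\subsection{A template that stores its own instances}

Given a recursively enumerable class $\cK$ of instances, we build a template $\A$ to which every member of $\cK$ has a quantum homomorphism. A typical element of $\A$ consists of a colour and a bit. The colours carry a representation of an algebra, and this representation describes some $\X\in\cK$. The bit carries a point of $\X$. Using the recursion theorem, we let $\cK$ be defined in terms of $\A$ itself.

Several ideas here are borrowed. Having the provers generate the questions of a larger game is the introspection technique of compression theorems. Applying compression to itself, and then descending on the dimension, comes from the same literature~\cite{FJVY,MIP,MNY}. Encoding a finite presentation in a game goes back to Slofstra~\cite{Slo}. Points are stored as Long Codes~\cite{BGS}, conditioned on constraints in the spirit of~\cite{Has}. The form of Theorem~\ref{main}, and the encoding of $L$ by forbidden substructures, follow the non-dichotomy theorem of Bodirsky and Grohe for infinite templates~\cite{BG}.

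\subsection{Obstructions and descent}

The main difficulty is the upper bound, which has to cover all instances of $\qCSP(\A)$. We define a decidable class of instances called \emph{obstructions}. On an obstruction $\Y$, the colours of an irreducible quantum homomorphism cannot depend on the individual point. They therefore describe one instance $\X\in\cK$, and the bits give a map from $\Y$ to $\X$ in smaller dimension (Proposition~\ref{decode}). We then show that the image of a minimal such map is either an obstruction again, or has a classical homomorphism to $\A$ (Proposition~\ref{image}). In the second case we return to $\A$ with a smaller dimension, which cannot happen forever. So, if $\cK$ excludes the obstructions that spell words outside $L$, these have no quantum homomorphism to $\A$ at all.

\subsection{Outlook}

The descent needs strategies that are both perfect and finite-dimensional. Theorem~\ref{main} makes no claim about gapped problems or other models of entanglement. The templates are very large, and the theorem also says nothing about restricted classes such as graphs. We do not know whether $(iii)$ can be improved to $\mathsf P^L$.

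\paragraph{\textit{Structure of the paper}}
Section~\ref{prelim} fixes notation. Section~\ref{storing} constructs the algebra that describes instances, and Section~\ref{template} constructs the template. Section~\ref{rigidity} analyses the colours. The two halves of the descent are in Section~\ref{obstructions}, and Section~\ref{final} completes the proof.

\section{Preliminaries}\label{prelim}

\subsection{Quantum CSPs}

Structures are finite, and Hilbert spaces are complex, nonzero, and finite-dimensional. A PVM in a unital $*$-algebra is a finite family of mutually orthogonal projectors with sum $1$. A \emph{quantum homomorphism} $\X\qto\A$~\cite{ABSZ} assigns to each point $\omega$ of $\X$ a PVM $(Q_{\omega,v})_{v\in A}$ on a common Hilbert space. For each tuple $(\omega_1,\dots,\omega_n)\in R^\X$, the PVMs of its entries must commute, and $\prod_iQ_{\omega_i,v_i}=0$ must hold whenever $(v_1,\dots,v_n)\notin R^\A$. The problem $\qCSP(\A)$ asks whether a given $\X$ has a quantum homomorphism to $\A$.

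Let $\cE$ be a vector space and let $\Xi\in\cE\otimes M_k$. A linear functional $\varphi$ on $\cE$ gives a \emph{slice} $\Xi^\varphi\in M_k$. If all slices are scalar, then $\Xi\in\cE\otimes1$. The \emph{central support} of an element of a $*$-subalgebra of $M_k$ is the unit of the ideal it generates.

\begin{fact}\label{support}
If $d,d'$ belong to two commuting $*$-subalgebras of $M_k$ and $dd'=0$, then their central supports are orthogonal.
\end{fact}
\begin{proof}
The product of the two ideals is zero.
\end{proof}

We use two classical results. Every homomorphism $K_3^n\to K_3$ is a coordinate projection followed by a permutation~\cite{GL}. A 2-CNF formula is unsatisfiable if, and only if, its implication digraph has paths from some literal to its negation and back~\cite{APT}.

\subsection{Sorted structures}

Our signature will have one binary symbol for each arc of a finite loopless digraph, whose vertices are called \emph{sorts}. A structure $\X$ is \emph{sorted} if its domain is partitioned into sets $\X(x)$, one per sort, and the relation of each arc $(x,y)$ lies in $\X(x)\times\X(y)$. Our template will be sorted. An instance in which the constraints require some point to have two sorts is then a NO-instance, and isolated points can be given any sort. Hence we only consider sorted instances.

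Each arc will have a \emph{kind} $\kappa\in\{1,2,\mathrm{nand},\mathrm{or}\}$. A \emph{board} is a finite set $\Omega$ with a binary relation $R_\kappa$ for each kind. The board of $\X$ has the domain of $\X$, and its relation $R_\kappa$ is the union of the relations of all arcs of kind $\kappa$.

\subsection{Codes}

A \emph{code} on a finite set $\Omega$ is a family of projectors $\Lambda(S)$, for $S\subseteq\Omega$, on a Hilbert space, with $\Lambda(\emptyset)=0$ and $\Lambda(\Omega)=1$. The projectors need not commute. The \emph{$\omega$-differences} of $\Lambda$ are the operators $\Lambda(S)-\Lambda(S\triangle\{\omega\})$.

Let $z$ be a minimal central projector of the algebra generated by $\Lambda$. A point $\omega$ is \emph{relevant on $z$} if some $\omega$-difference is nonzero on $z$. The operator $\Lambda(S)z$ depends only on which of these points lie in $S$. In particular, every $z$ has a relevant point. Let $p(\omega)$ be the sum of all $z$ on which $\omega$ is relevant, and call $\omega$ \emph{relevant} if $p(\omega)\ne0$.

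\begin{definition}
Let $\Lambda,\Lambda'$ be codes on $\Omega,\Omega'$ over the same space. They \emph{respect} $R\subseteq\Omega\times\Omega'$ in kind $\kappa$ if the following holds.
\begin{itemize}
\item For $\kappa\in\{1,2\}$: the two codes commute, and $p(\omega)p'(\omega')=0$ for $(\omega,\omega')\notin R$.
\item For $\kappa=\mathrm{nand}$: $\Lambda(S)\Lambda'(S')=0$ whenever $R$ misses $S\times S'$.
\item For $\kappa=\mathrm{or}$: $(1-\Lambda(S))(1-\Lambda'(S'))=0$ whenever $R$ misses $(\Omega\setminus S)\times(\Omega'\setminus S')$.
\end{itemize}
A \emph{code map} $\Y\leadsto\X$ assigns to each $\eta\in\Y(x)$ a code $\Lambda_\eta$ on $\X(x)$, over a common space. For each pair in the relation of an arc in $\Y$, the two codes must respect the relation of that arc in $\X$, in the kind of the arc.
\end{definition}

By Fact~\ref{support}, for commuting codes the condition $p(\omega)p'(\omega')=0$ says that $\omega$-differences annihilate $\omega'$-differences. In kinds $1$ and $2$, every relevant point of either code has an $R$-neighbour that is relevant for the other. We call this the \emph{neighbour property}.

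\section{Storing structures in an algebra}\label{storing}

There are nine \emph{roles}: the \emph{hub} $0$, and a \emph{tail} $t(\kappa)$ and a \emph{head} $h(\kappa)$ for each kind $\kappa$. Let $T=(T_\rho)$ and $T'=(T'_\rho)$ be families of projectors indexed by roles. The pair $(T,T')$ is \emph{$\kappa$-compatible} if $T_{t(\kappa)}$ and $T'_{h(\kappa)}$ commute. For $\kappa=\mathrm{nand}$ we also require these two projectors to be orthogonal, and for $\kappa=\mathrm{or}$ we require their complements to be orthogonal.

We consider unital $*$-algebras presented by finitely many unitary generators, some declared to be involutions, and finitely many relations with integer coefficients. A \emph{basic projector} is $(1+\gamma)/2$ for an involutive generator $\gamma$.

\begin{proposition}\label{store}
From an index of a recursively enumerable set $\cD$ of boards, one can compute such a presentation of an algebra $\cB$ and a finite system of equations in unknown projectors $T_\rho$. The system consists of \emph{role equations} $T_\rho v=vT_{\rho'}$, where $v$ is a generator or a basic projector, and two \emph{pins} $T_0p_\epsilon=\epsilon p_\epsilon$, for $\epsilon\in\{0,1\}$, where $p_\epsilon$ is a basic projector. Moreover:
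\begin{enumerate}
\item[$(i)$] Each board in $\cD$ has a representation of $\cB$ and solutions $T(\omega)$, for $\omega\in\Omega$, such that $(T(\omega),T(\omega'))$ is $\kappa$-compatible whenever $(\omega,\omega')\in R_\kappa$.
\item[$(ii)$] For each representation of $\cB$ on a space $H$, there are a board in $\cD$, a space $M$ with $\dim M\le\dim H$, and an assignment of a code on $\Omega$ over $M$ to each solution, such that the codes of a $\kappa$-compatible pair respect $R_\kappa$ in kind $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Registers.} Take a central generator $\zeta$ with $2\zeta^2-\zeta+2=0$. Both roots of this equation have modulus one. They are not algebraic integers, so they are not roots of unity. Take anticommuting involutions $\sigma_x,\sigma_z$. For $j=0,1,2,3$, take a \emph{register} consisting of unitaries $B_j,C_j$ and a basic projector $o_j$. Different registers commute with each other and with $\sigma_x,\sigma_z$. Put $V_j=B_j(1-o_j)$ and $b_j=1-V_jV_j^*$, and impose
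\[
C_jV_j=\zeta V_jC_j,\qquad C_jb_j=b_j.
\]
Work in an eigenspace of $\zeta$. For $\lambda\ne1$, the operator $V_j^*$ maps the $\lambda$-eigenspace of $C_j$ isometrically into the $\zeta^{-1}\lambda$-eigenspace. By finite dimensionality, all eigenvalues of $C_j$ are non-negative powers of $\zeta$, and $V_j$ is a direct sum of truncated shifts. So every representation space is a direct sum of spaces
\begin{equation}\label{summand}
\C^{n_0}\otimes\C^{n_1}\otimes\C^{n_2}\otimes\C^{n_3}\otimes\C^2\otimes M,
\end{equation}
indexed by $\zeta,n_0,\dots,n_3$. Register $j$ has positions $0\le i_j<n_j$. The operator $C_j$ acts as $\zeta^{i_j}$, and $V_j$ increments the position and kills the last one. The projectors $b_j$ and $o_j$ select the first and last positions. We write $[\,\cdot\,]$ for the diagonal projector given by a predicate of the positions.

\emph{Tests.} Fix a board. A \emph{test} of kind $\kappa$ is a quadruple $(S^+,S^-,S'^+,S'^-)$ of subsets of $\Omega$ with the following property. For $\kappa\in\{1,2\}$, the relation $R_\kappa$ misses $(S^+\triangle S^-)\times(S'^+\triangle S'^-)$. For the other kinds, $S^+=S^-$ and $S'^+=S'^-$, and $R_\kappa$ misses the product of these two sets (nand) or of their complements (or). Each kind has at least one test.

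Number the boards injectively and effectively, so that the number $n$ of a board exceeds $16^{|\Omega|}$. List the tests of each kind cyclically, with indices $i<n$. Let $f^\pm_{t(\kappa)}(i)=S^\pm$ and $f^\pm_{h(\kappa)}(i)=S'^\pm$ be the entries of the $i$-th test. Let $\#S<n$ be the binary number of a subset $S$.

\emph{Computation.} If $W$ is nilpotent, the equation $Y=Y_0+WYW^*$ has the unique solution $\sum_mW^mY_0W^{*m}$. We use such equations to define further basic projectors. Taking $Y_0=b_jb_2$ and $W=V_jV_2$ defines $[i_2=i_j]$ for $j=0,1$. Taking $W=V_j^*$ or $W=V_j$ copies a predicate from the last or first position of register $j$ to all positions. In particular, we obtain $[i_2=n_j-1]$.

Now regard register $2$ as a tape and register $3$ as time. Consider a deterministic Turing machine whose initial tape has marks at $i_0,i_1,n_0-1,n_1-1$. It checks that all marks are present and that $n_0=n_1$. It then waits for the board with number $n_0$ to be enumerated into $\cD$. Finally, it accepts and writes in the first cell the truth values of
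\[
i_0=\#\emptyset,\qquad i_0=\#\Omega,\qquad i_0=\#f^\pm_\rho(i_1)\quad(\rho\ne0).
\]
It never accepts if it runs out of tape.

For each possible content $s$ of a cell, including the state of the head, add a basic projector $Y_s$ commuting with $C_3$, and impose $Y_s=b_3\,\mathrm{Init}_s+V_3\,\mathrm{Rule}_sV_3^*$. Here $\mathrm{Init}_s$ describes the initial tape, and $\mathrm{Rule}_s$ is the local transition rule, written as a polynomial in $b_2$, $o_2$, and the operators $Y_{s'}$, $V_2Y_{s'}V_2^*$, $V_2^*Y_{s'}V_2$. By induction on $i_3$, the only solution is the table of the computation. Copy the first cell at the last time to all positions of registers $2$ and $3$, and impose that it accepts.

Every summand~\eqref{summand} now has $n_0=n_1$ equal to the number of a board in $\cD$. Conversely, each board in $\cD$ gives a representation with $M=\C$, by taking $n_2,n_3$ large and $B_j$ the cyclic shift.

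\emph{Equations.} Let $\sigma_\rho$ be $\sigma_z$ for tails and $\sigma_x$ for heads. Require every $T_\rho$ to commute with $\zeta$ and with the generators of registers $2$ and $3$. Require $T_0$ to commute with $C_0$, register $1$, $\sigma_x$, and $\sigma_z$. For $\rho\ne0$, require $T_\rho$ to commute with $C_1$, register $0$, and $\sigma_\rho$. Add the equations $T_\rho v=vT_0$ for new basic projectors
\[
v=\tfrac12(1\pm\sigma_\rho)\,[i_0=\#f_\rho^\pm(i_1)].
\]
Let $p_0=[i_0=\#\emptyset]$ and $p_1=[i_0=\#\Omega]$.

Since $n_0=n_1$, a solution preserves every summand. Fix a nonzero one. There $T_0=\sum_i[i_0=i]\otimes\Lambda_i$, for projectors $\Lambda_i$ on $M$. By the pins, $\Lambda(S)=\Lambda_{\#S}$ is a code. The remaining equations say exactly that
\begin{equation}\label{roles}
T_\rho=\sum_{i,\pm}[i_1=i]\,\tfrac12(1\pm\sigma_\rho)\otimes\Lambda(f^\pm_\rho(i))\qquad(\rho\ne0).
\end{equation}

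For $(i)$, take $\Lambda(S)=1$ if $\omega\in S$ and $0$ otherwise, with all unused $\Lambda_i$ zero. If $(\omega,\omega')\in R_\kappa$, then on each test the tail for $\omega$ or the head for $\omega'$ is scalar, so they commute. The extra conditions for nand and or follow from the definition of a test.

For $(ii)$, the kinds nand and or are immediate from~\eqref{roles}. In kinds $1$ and $2$, the tests with $S^+=S^-$ and $S'^+=S'^-$ show that the two codes commute. On an arbitrary test, the commutator of tail and head is then
\[
\tfrac12\sigma_z\sigma_x\otimes(\Lambda(S^+)-\Lambda(S^-))(\Lambda'(S'^+)-\Lambda'(S'^-)).
\]
Hence $\omega$-differences annihilate $\omega'$-differences whenever $(\omega,\omega')\notin R_\kappa$.
\end{proof}

\section{The template}\label{template}

Fix $\cD$ and $\cB$ as in Proposition~\ref{store}. We work in $\cM=M_r(\cB)$, for an integer $r$ chosen below, and call the elements of $[r]$ \emph{coordinates}. With $e_{ab}$ the matrix units, $\gamma$ a unitary, and $a\neq b$, put
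\[
E_a=e_{aa},\qquad E_I=\sum_{a\in I}E_a,\qquad U^\gamma_{ab}=\gamma e_{ab},\qquad X^\gamma_{ab}=U^\gamma_{ab}+(U^\gamma_{ab})^*.
\]

\subsection{Contexts and frames}

Let $\Gamma$ be the free product of the cyclic groups of the generators of $\cB$, each infinite or of order two. To keep the construction effective, equalities in its definitions are read over $\mathbb Q\Gamma$, where they are decidable. After doubling and adding terms $1-1$, each relation of $\cB$ has the form $\gamma_1+\dots+\gamma_m=0$, with $\gamma_a\in\pm\Gamma$ and $m\ge2$ a power of two. Let $F\subseteq\pm\Gamma$ be a finite set containing $1$, the generators, and all these $\gamma_a$, and closed under signs, inverses, and subwords.

A \emph{context} is one of the following PVMs in a matrix algebra over $\cB$. Its members are called \emph{atoms}. We identify an orthogonal basis with its rank-one projectors.
\begin{enumerate}
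\item The trivial PVM $\{1\}$, of matrix size one.
\item The PVM $\{\frac12(1\pm X_{12}^\gamma)\}$ for $\gamma\in FF$, and the joint PVM of $X^1_{12}$ and $X^\gamma_{12}$ for each involutive generator $\gamma$.
\item The conjugates by $\diag(\gamma_1,\dots,\gamma_4)$, with $\gamma_a\in F$, of seven bases of $\mathbb R^4$. One is the \emph{mixed basis} $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,0,0)$, $(0,0,1,-1)$. The others are the joint eigenbases of the rows and columns of the Mermin--Peres square~\cite{Mer,Per}:
\[
\begin{matrix}
\sigma_z\otimes1&1\otimes\sigma_z&\sigma_z\otimes\sigma_z\\
1\otimes\sigma_x&\sigma_x\otimes1&\sigma_x\otimes\sigma_x\\
\sigma_z\otimes\sigma_x&\sigma_x\otimes\sigma_z&\sigma_y\otimes\sigma_y.
\end{matrix}
\]
In this square the $\sigma$'s are the usual scalar Pauli matrices.
\item For each relation $\gamma_1+\dots+\gamma_m=0$: the Walsh basis of $\mathbb R^m$, its conjugate by $\diag(\gamma_1,\dots,\gamma_m)$, and $\{v,v',1-v-v'\}$. Here $v$ is the projector onto the all-ones vector and $v'$ is its conjugate. The relation is equivalent to $vv'=0$.
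\end{enumerate}

A \emph{cell} is a context placed on a tuple of distinct coordinates. A \emph{frame} is a set of disjoint cells. Its atoms are the atoms of its cells, together with the \emph{remainder} $E_I$, where $I$ is the set of uncovered coordinates. A \emph{colouring} assigns an element of $\Z_3$ to each atom, and so defines a PVM $(P_c)_{c\in\Z_3}$ in $\cM$. The colour of the remainder is the \emph{background}.

A \emph{home} is a frame with three cells for each context and each triple $(f_0,f_1,f_2)$ of colourings of that context that give every atom three different colours. A coloured frame \emph{shows} a home \emph{with index} $i\in\Z_3$ if it contains the cells of the home and colours each of them by its $f_i$. Let $N$ be the number of coordinates covered by a home, and set $r=(1000N)^2$. This leaves room for all choices of unused coordinates below.

\subsection{Shapes and probes}

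A \emph{layout} is a set of coordinates labelled by roles, with $100N$ coordinates for each role. There are two classes of \emph{shapes}.
\begin{itemize}
\item A \emph{colour shape} consists of a frame covering at most $10N$ coordinates, a colouring that shows some home, and a layout disjoint from the frame. Its \emph{values} are the pairs (colour, bit) in $\Z_3\times\{0,1\}$.
\item A \emph{window shape} consists of a layout and a partition of the other coordinates into \emph{windows}, of sizes between $2N$ and $6N$. Its values are $0$, $1$, and the windows.
\end{itemize}
Given a solution $T$ of the system in Proposition~\ref{store}, put $t=\sum_aT_{\mathrm{role}(a)}e_{aa}$, summed over the layout. The \emph{intended PVM} of a colour shape is the joint PVM of $(P_c)$ and $(1-t,t)$. For a window shape, it gives $t$ to the value $1$, the projector $E_{\mathrm{layout}}-t$ to the value $0$, and $E_W$ to the window $W$.

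A shape partitions the coordinates into \emph{pieces}, each with a \emph{type}. A cell with a non-constant colouring is a piece, whose type is its context and colouring. Every other coordinate is a piece on its own. In the layout, its type is its role. Outside the layout, it is called \emph{plain}, and its type is its colour or its window. Every type that occurs does so at least three times.

For distinct pieces $I,J$ of the same type, let $U_{IJ}=\sum_ne_{I_nJ_n}$ and $X_{IJ}=U_{IJ}+U_{JI}$. The \emph{probes} of the shape are the following projectors:
\begin{itemize}
\item $\frac12(E_I+E_J\pm X_{IJ})$, for distinct pieces $I,J$ of the same type;
\item $\frac12(E_a+E_b+X^\gamma_{ab})$, for distinct plain $a,b$ of the same type and a generator $\gamma$;
\item $\frac12(vv^*e_{aa}+v^*ve_{bb}+ve_{ab}+v^*e_{ba})$, for each role equation $T_\rho v=vT_{\rho'}$ and distinct $a,b$ with roles $\rho,\rho'$.
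\end{itemize}
Each probe commutes with the intended PVM, and is a sum of cell atoms of a frame on two pieces. Since types occur three times, every $E_I$ and $X_{IJ}$ is a linear combination of probes.

\subsection{Sorts and arcs}

Each sort will have a shape, and we speak of colour sorts and window sorts accordingly. The colouring of a colour sort $x$ gives the PVM $(P_{x,c})$. For every arc $(x,y)$, the two layouts will share exactly one coordinate, with role $t(\kappa)$ in $x$ and $h(\kappa)$ in $y$. This $\kappa$ is the kind of the arc.

A home is \emph{fresh for $x$} if it avoids the frame and layout of $x$ or, for a window sort, lies inside one window. A colour sort $y$ is \emph{attached} to $x$ if their layouts share exactly one coordinate, and the rest of the layout of $y$ avoids the frame of $x$ or, for a window sort, meets each window at most once.

Start with one \emph{original} sort for each colour shape. Add the following sorts and arcs.

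\smallskip\noindent\emph{Clause arcs.} Take five window sorts $g_0,\dots,g_4$. The arcs $(g_0,g_1)$, $(g_2,g_0)$, $(g_3,g_4)$ have kind nand and forbid the values $(1,1)$. The arcs $(g_1,g_2)$, $(g_0,g_3)$, $(g_4,g_0)$ have kind or and forbid $(0,0)$. These six clauses have no solution in $\{0,1\}$. The five layouts meet only as the arcs require. To define the windows, order the coordinates outside these layouts and cut them into intervals of length between $2N$ and $5N$, using disjoint sets of cut points for the five sorts. For each sort, distribute the remaining coordinates outside its own layout among its intervals, at most one to each.

\smallskip\noindent\emph{Word arcs.} Take eight colour sorts $\mathrm{start}$, $\mathrm{end}$, and $(b,j)\in\{0,1\}\times\Z_3$. Their frames are disjoint homes that avoid all eight layouts. Add arcs of kind $1$ from $\mathrm{start}$ to each $(b,0)$, from each $(b,j)$ to each $(b',j+1)$, and from the other seven sorts to $\mathrm{end}$. They forbid nothing.

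\smallskip\noindent\emph{Spine arcs.} List the sorts defined so far. Between consecutive sorts $x,x'$, insert new colour sorts $y,y'$ with arcs $(x,y),(y,y'),(y',x')$ of kind $2$, which forbid nothing. Each new sort is attached to its two neighbours on this path, and its frame is a home that is fresh for both. The arcs of kind $2$ now form a directed path through all sorts.

\smallskip
There are no further sorts. All remaining arcs have kind $1$.

\smallskip\noindent\emph{Colour arcs.} Join colour sorts $x,y$ whenever their layouts meet as kind $1$ requires, both frames avoid both layouts, they show a common home with different indices, and $P_x,P_y$ arise from colourings of a common frame. Forbid the pair of colours $(c,c)$ if no atom of that frame has colour $c$ in both colourings.

\smallskip
In the last three families, the head is an original sort attached to the tail $x$.

\smallskip\noindent\emph{Probe arcs.} For every sort $x$ and probe $q$ of $x$, add arcs $(x,y)$ and $(x,y')$ that forbid nothing. Both heads have the same frame, made of the cells of $q$ and a home that is fresh for $x$. They show the home with index $0$. All other atoms have colour $0$, except that those in $q$ have colour $1$ in $y$. Thus
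\begin{equation}\label{probe}
q=P_{y,1}-P_{y',1}.
\end{equation}

\noindent\emph{Pin arcs.} For every sort $x$ and $\epsilon\in\{0,1\}$, choose two hub coordinates $a,b$ of $x$. Then $q=p_\epsilon(E_a+E_b)$ is a sum of atoms of a cell on $(a,b)$. Add an arc $(x,y)$, where the frame of $y$ consists of this cell and a home.
\begin{itemize}
\item If $x$ is a window sort, the home is fresh for $x$. Outside the home, $q$ has colour $1$ and everything else has colour $0$. Forbid the value $1-\epsilon$ of $x$ together with the colour $1$ of $y$.
\item If $x$ is a colour sort with background $c$, then $y$ shows a home of $x$ with a different index. Outside the home, $q$ has colour $c$ and everything else has colour $c+1$. Thus $P_{x,c}P_{y,c}=q$. Forbid the value $(c,1-\epsilon)$ of $x$ together with the colour $c$ of $y$.
\end{itemize}

\noindent\emph{Window arcs.} For every window $W$ of a window sort $x$, add an arc $(x,y)$. The sort $y$ has background $0$, trivial cells of colour $1$ on $W$, and a home inside another window. Forbid the value $W$ of $x$ together with the colour $0$ of $y$.

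\smallskip
An arc that arises for several reasons is kept once, with all its prohibitions. The template $\A$ has the values of $x$ as its set $\A(x)$, and the relation of an arc consists of all pairs that are not forbidden. It is computable from the index of $\cD$.

\begin{proposition}\label{complete}
If the board of $\X$ belongs to $\cD$, then $\X\qto\A$.
\end{proposition}
\begin{proof}
Give $\omega\in\X(x)$ the intended PVM of $x$ for the solution $T(\omega)$ of Proposition~\ref{store}$(i)$. Consider a pair of points related along an arc.

The two operators $t$ overlap in one coordinate, where they commute by compatibility. Compatibility also gives the prohibitions of clause arcs, on which both PVMs are diagonal in the coordinates. On a colour arc, the two colourings come from one frame and are scalar on both layouts.

On any other arc, consider the attached sort (either sort, for a word arc). Its colour projectors are linear combinations of the identity, atoms of a home, and possibly a probe, a pin projector $q$, or a window projector. Each of these commutes with the intended PVM of the other sort. So does $E_a$ for each $a$ in the attached layout, and outside the shared coordinate that PVM is scalar on $E_a$. Hence the two PVMs commute. The prohibitions of colour and window arcs hold by construction, and those of pin arcs hold because $tq=\epsilon q$.
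\end{proof}

The homes are there to ensure the next property.

\begin{lemma}\label{generate}
For every arc $(x,y)$, the probes of $x$ and $y$ together generate the algebra $\cM$.
\end{lemma}
\begin{proof}
The generated algebra is closed under adjoints and contains $E_I$ and $U_{IJ}$ for the pieces of either sort. Fix a coordinate $a_0$ outside both layouts and all frames of $x,y$. Call $a$ \emph{linked} if $e_{aa_0}$ is in the algebra. If all coordinates of one piece are linked, so are those of every piece of the same type in the same shape. It suffices to link all coordinates, since the second family of probes then supplies the generators of $\cB$.

On a clause arc, the two interval partitions have no common cut point, so all windows are linked. Every role of $x$ occurs in a window of $y$, so the layout of $x$ is linked too.

Suppose that $x,y$ show a common home with different indices. This covers colour arcs and the pin arcs of colour sorts. For a context with $n$ atoms, every pair of colourings that differ at all atoms appears on some cell of the home. These pairs form the bipartite graph $K_3^n\times K_2$, which is connected. For the trivial context, this links all plain coordinates of both sorts. Starting from a constant colouring, it then links every other type of cell. Finally, each role of $x$ occurs at a plain coordinate of $y$.

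In the remaining cases, rename the sorts so that $y$ is the attached one. Every coordinate outside the frame and layout of $y$ is linked. Each type of $x$ has a piece made of such coordinates, because a probe or pin uses only two pieces and the home of $y$ is fresh. The one exception is the window $W$ of a window arc. Its coordinates are plain of colour $1$ for $y$, and this type also occurs in the home of $y$, which lies in an already linked window.
\end{proof}

\section{Rigidity of the colours}\label{rigidity}

A \emph{colour solution} in a unital $*$-algebra $\cE$ assigns a PVM $(Q_{x,c})_{c\in\Z_3}$ to each colour sort. Along every colour arc, the PVMs must commute and forbidden colours must have product zero. We call these the \emph{colour relations}. No positivity is assumed in this section.

\subsection{One colour solution}

\begin{lemma}\label{rigid}
For each colour solution there is a $*$-homomorphism $\mu\colon\cM\to\cE$, possibly non-unital or zero, such that $Q_{x,c}=\mu(P_{x,c})$ whenever $c$ is not the background of $x$.
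\end{lemma}
\begin{proof}
\emph{Step 1: if $P_x=P_{x'}$ and both sorts show the same home, then $Q_x=Q_{x'}$.} By passing through a third sort, we may assume that the layout of $x'$ avoids the frame and layout of $x$. Recolour the frame of $x$ in two ways, using the other two indices on the home and adding $1$ or $2$ to all other colours. The resulting PVMs also arise from the frame of $x'$. With suitable layouts, they give sorts $y,y'$ such that $\{x,y,y'\}$ and $\{x',y,y'\}$ are triangles of colour arcs forbidding equal colours. Therefore
\begin{equation}\label{triangle}
Q_{x,c}=1-Q_{y,c}-Q_{y',c}=Q_{x',c}.
\end{equation}

\emph{Step 2: one frame.} Fix a home $\Theta$ and a disjoint frame on at most $9N$ coordinates. Let $n$ be the number of atoms outside $\Theta$, including the remainder. For an index $i$ and a colouring $f$ of these atoms, Step~1 gives a well-defined PVM $Q(i,f)$. Two such PVMs with different indices commute, since they belong to sorts joined by a colour arc. By~\eqref{triangle}, they commute for equal indices as well. They therefore generate a finite product of copies of $\C$.

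Each character of this algebra is a homomorphism $K_3^{n+1}\to K_3$. It sends $(i,f)$ either to $\tau(i)$, or to $\tau(f(\alpha))$ for a fixed atom $\alpha$, where $\tau$ is a permutation. In the second case $\tau$ is the identity. Indeed, if $f$ has constant value $b$, the arc between $(0,f)$ and $(1,f)$ forbids $(c,c)$ for $c\ne b$. Grouping the characters, we get
\begin{equation}\label{expand}
Q(i,f)_c=A_\Theta(i)_c+\sum_{f(\alpha)=c}\mu_\Theta(\alpha).
\end{equation}
Here the $\mu_\Theta(\alpha)$ are mutually orthogonal projectors, and so are $A_\Theta(0)_c,A_\Theta(1)_c,A_\Theta(2)_c$. Taking $f$ constant shows that $A_\Theta$ does not depend on the frame. For a sum $q$ of cell atoms, the corresponding sum of projectors is
\begin{equation}\label{muq}
\mu_\Theta(q)=Q(i,1_q)_1-Q(i,0)_1,
\end{equation}
where $1_q$ colours the atoms of $q$ by $1$ and the others by $0$. By Step~1, this depends only on $\Theta$ and the matrix $q$.

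\emph{Step 3: changing the home.} Suppose that the frame of $q$ covers at most $8N$ coordinates. If $\Theta,\Theta'$ avoid each other and this frame, shapes showing both homes give $\mu_\Theta(q)=\mu_{\Theta'}(q)$. Passing through a third home, we see that $\mu(q)=\mu_\Theta(q)$ does not depend on $\Theta$.

Let $B_\Theta(i)_c$ be the sum of $\mu(\alpha)$ over the cell atoms of $\Theta$ that have colour $c$ at index $i$. Apply~\eqref{expand} in two ways to a frame made of disjoint homes $\Theta,\Theta'$, with background different from $c$. This gives
\[
A_\Theta(i)_c+B_{\Theta'}(i')_c=A_{\Theta'}(i')_c+B_\Theta(i)_c.
\]
Hence $A_\Theta(i)_c-A_\Theta(j)_c=B_\Theta(i)_c-B_\Theta(j)_c$ for $i\ne j$. Each side is a difference of orthogonal projectors, so squaring gives the same equation with plus signs. Thus $A_\Theta=B_\Theta$. By~\eqref{expand}, $Q_{x,c}$ is the sum of $\mu(\alpha)$ over the atoms of colour $c$, for every non-background $c$.

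\emph{Step 4: matrix units.} On the span of the cell atoms of one frame, $\mu$ extends to a $*$-homomorphism. Fix four coordinates and $\gamma_1,\dots,\gamma_4\in F$, and abbreviate $X_{ab}^{\gamma_a\gamma_b^{-1}}$ to $X_{ab}$. The entries of the conjugated Mermin--Peres square are signed sums of the $E_a$, or of two disjoint $X_{ab}$. Their spectral projectors are thus also sums of atoms of cells of size one or two, so their images under $\mu$ are the corresponding signed sums.

These images satisfy the row and column relations of the square. Comparing the last row with the last column shows that the images of $E_1+E_2-E_3-E_4$ and $X_{13}+X_{24}$ anticommute. It follows that $\mu(E_a)\mu(X_{13})\mu(E_a)=0$ for $a=1,3$. Put $u^\gamma_{ab}=\mu(E_a)\mu(X^\gamma_{ab})\mu(E_b)$. Then
\[
\mu(X^\gamma_{ab})=u^\gamma_{ab}+(u^\gamma_{ab})^*,\qquad (u^\gamma_{ab})^*=u_{ba}^{\gamma^{-1}},\qquad u^\gamma_{ab}(u^\gamma_{ab})^*=\mu(E_a),\qquad u_{ab}^{-\gamma}=-u_{ab}^\gamma.
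\]
The middle row says that $(X_{13}+X_{24})(X_{12}+X_{34})=X_{14}+X_{23}$. It gives $u^\gamma_{ab}u^{\gamma'}_{bc}=u_{ac}^{\gamma\gamma'}$ for distinct $a,b,c$ and $\gamma,\gamma'\in F$. So the $u^1_{ab}$ are matrix units and, as $F$ is closed under subwords, $U^\gamma_{ab}\mapsto u^\gamma_{ab}$ defines a $*$-homomorphism on $M_r(\C\Gamma)$.

This homomorphism agrees with $\mu$ on all cell atoms. Indeed, the atoms of the joint, Mermin--Peres, and Walsh contexts are products, within their own context, of projectors already covered. For the Walsh basis, use the spectral projectors of the translations of $\Z_2^{\log m}$. Every other atom equals one of these atoms, or is a complement within its cell. Finally, $\mu(v)\mu(v')=0$ in the last family of contexts, so the homomorphism factors through $\cM$.
\end{proof}

\subsection{Two colour solutions}

The next lemma says that two solutions commuting along arcs are equal on one part and commute on the rest.

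\begin{lemma}\label{two}
Let $Q,Q'$ be colour solutions in the same algebra, with homomorphisms $\mu,\mu'$. Suppose that $Q_x$ commutes with $Q'_y$ whenever $x,y$ are joined by a colour arc in either direction. Then there is an element $\Delta$, commuting with both images, such that for all $h,g\in\cM$
\begin{equation}\label{delta}
\mu(1)\Delta=\Delta,\qquad \Delta\mu(h)=\Delta\mu'(h),\qquad [\mu'(h),\mu(g)]=\Delta[\mu(h),\mu(g)].
\end{equation}
Moreover, for every sort $x$,
\begin{equation}\label{local}
\Delta=\sum_I[\mu'(E_I),\mu(U_{IJ})]\,\mu(U_{JI}),
\end{equation}
where $I$ runs over the pieces of $x$ and $J$ is any other piece of the same type as $I$.
\end{lemma}
\begin{proof}
Write $h$ for $\mu(h)$ and $h'$ for $\mu'(h)$. If $\alpha,\beta$ are cell atoms of one frame on at most $8N$ coordinates, then $\alpha$ commutes with $\beta'$. To see this, use~\eqref{muq} with index $0$ for one and index $1$ for the other. In particular, $E'_a$ commutes with every $E_b$, and $E'_a+E'_b$ commutes with $X^\gamma_{ab}$. Also, primed and unprimed operators $E$, $X$, $U$ on disjoint coordinates commute.

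For $\gamma\in F$ and $b\neq a$, put $\Delta_a=[E'_a,U^\gamma_{ab}](U^\gamma_{ab})^*$. The factorisation $U^\gamma_{ab}=U^1_{ac}U^\gamma_{cb}$ shows that this is independent of $b$ and $\gamma$. It is self-adjoint and equals $E_a\Delta_aE_a$. Moreover,
\[
\Delta_aU^\gamma_{ab}=[E'_a,U^\gamma_{ab}]=-[E'_b,U^\gamma_{ab}]=U^\gamma_{ab}\Delta_b.
\]
So $\Delta=\sum_a\Delta_a$ commutes with $\mu(\cM)$, and $\mu(1)\Delta=\Delta$. Put $\theta(h)=h'-\Delta h$. The same equation shows that $\theta_a=\theta(E_a)$ commutes with $\mu(\cM)$.

We claim that $\theta(X^\gamma_{ab})$ does too. Conjugate the mixed basis by $\diag(\epsilon_a\gamma_a)$, where $\epsilon_a=\pm1$, and abbreviate as in Step~4 above. Its first and third atoms give
\[
\Big[\sum_{a\le4}E'_a+\sum_{a<b\le4}\epsilon_a\epsilon_bX'_{ab},\ E_1+E_2-\epsilon_1\epsilon_2X_{12}\Big]=0.
\]
The coefficient of $\epsilon_2\epsilon_3$ yields $[X'_{13},X_{12}]=[X'_{23},E_2]$. Exchanging the two solutions and the coordinates $2,3$ yields $[X_{12},X'_{13}]=[X_{23},E'_3]$. Therefore
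\[
[X'_{13},X_{12}]=[X'_{23},E_2]=[E'_3,X_{23}]=\Delta[E_3,X_{23}].
\]
In $\cM$ we have $[X_{13},X_{12}]=[X_{23},E_2]=[E_3,X_{23}]$. So $\theta(X_{13})$ commutes with $X_{12}$, and $\theta(X_{23})$ commutes with $E_2$. Varying the coordinates and the $\gamma_a$, we find that $\theta(X^\gamma_{ab})$ commutes with all $E_c$, and with $X^1_{ac}$, $X^1_{bc}$, $X^{\gamma'}_{cd}$ for $c,d\notin\{a,b\}$. These generate $\mu(\cM)$, which proves the claim.

If an element commutes with $\mu(\cM)$ and annihilates one $E_c$, it annihilates all of them. Let $a,b,c$ be distinct. Multiplying $E'_bE'_a=0$ by $E_c$ and by $E_a$ gives $\theta_b\theta_aE_c=0$ and $\theta_b(\Delta+\theta_a)E_a=0$. Hence $\theta_b\Delta=0$ and, taking adjoints, $\Delta\theta_b=0$. Treating $(E'_a)^2=E'_a$ in the same way now gives $\Delta^2=\Delta$. Thus $E'_c\Delta=\Delta E_c$. For $h=X^\gamma_{ab}$ we get
\[
\theta(h)\Delta E_c=h'\Delta E_c=h'E'_c\Delta=0.
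\]
So $h'\Delta=\Delta h=\Delta h'$ for a self-adjoint generating set of $\cM$, and hence for all $h$. It follows that $\theta(h)=(1-\Delta)h'$ is multiplicative, and so always commutes with $\mu(\cM)$. This proves~\eqref{delta}. By~\eqref{delta}, the term for $I$ in~\eqref{local} is $\Delta E_I$.
\end{proof}

\subsection{Bounding the degree}\label{degree}

Let $\cH$ be the vector space whose basis consists of the symbols $P_{x,c}$, for non-background $c$. Each element of $\cH$ has a value in $\cM$. Via~\eqref{probe}, we regard probes as elements of $\cH$, and likewise their linear combinations $E_I$, $X_{IJ}$, and $1$. For $h\in\cH$, the expression $\mu(h)$ is a linear form in the variables $Q_{x,c}$. For each sort $x$, formula~\eqref{local} is a polynomial in the images of the probes of $x$. Fix one of these polynomials as $\Delta$.

We shall use the following finitely many identities, for $h,g$ in the basis of $\cH$:
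\begin{enumerate}
\item[(I1)] for each arc $(x,y)$, an expression of $\mu(h)$ as a polynomial in the $\mu$-images of the probes of $x$ and $y$;
\item[(I2)] the commutation of $\Delta$ with $\mu(h)$ and $\mu'(h)$, the identities~\eqref{delta}, and~\eqref{local} for each sort.
\end{enumerate}
Apply Lemmas~\ref{generate}--\ref{two} to the universal algebras of one and of two solutions. This shows that (I1) lies in the ideal generated by the colour relations, and (I2) lies in the ideal generated by the hypotheses of Lemma~\ref{two}. An exhaustive search finds the expressions and the witnesses of ideal membership. Let $D_0\ge3$ bound the degrees of all terms involved, and put $D=3D_0$. Then $D$ is computable from the index of $\cD$, and it does not depend on any instance or dimension.

\section{Obstructions}\label{obstructions}

\subsection{Tame structures}

For a sorted structure $\X$, take non-commuting variables $\ell_{\omega,c}$, for $c\in\Z_3$ and each point $\omega$ of a colour sort. Take the PVM relations at each point, and the colour relations for each pair related along a colour arc. Among polynomials of degree at most $D$, consider the least subspace that contains these relations and is closed under multiplying an element of degree less than $D$ by a variable, on either side. Let $\cG(\X)$ be the quotient by this subspace. This is a non-commutative version of bounded-degree polynomial calculus~\cite{CEI}. Products in $\cG(\X)$ are well defined and associative as long as the total degree is at most $D$, as it will be throughout.

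We call the classes of the $\ell_{\omega,c}$ the \emph{labels} of $\omega$. Let $\Diff(\X)$ be the span of the differences $\ell_{\omega,c}-\ell_{\omega',c}$ for points $\omega,\omega'$ of the same sort. A \emph{probe neighbour} of a point is an out-neighbour along a probe arc.

\begin{definition}
The structure $\X$ is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] Each point has a neighbour along every probe, pin, window, or spine arc leaving its sort, and along any spine arc entering its sort.
\item[(T2)] One can choose a \emph{reference point} in each colour sort so that, for every colour arc $(x,y)$, some related pair has the same labels as the reference points of $x$ and $y$.
\item[(T3)] For each point $\omega$, the span of the labels of the probe neighbours of $\omega$ contains $\Diff(\X)$.
\end{enumerate}
An \emph{obstruction} is a tame structure with no classical homomorphism to $\A$.
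\end{definition}

A \emph{weak homomorphism} to $\A$ is defined like a quantum homomorphism, except that commutation is not required along clause arcs.

\subsection{From homomorphisms to code maps}

\begin{proposition}\label{decode}
Suppose that $\cD$ consists of the boards of a class $\cK$ of sorted structures. If an obstruction $\Y$ has a weak homomorphism to $\A$ of dimension $k$, then it has a code map of dimension less than $k$ to some $\X\in\cK$.
\end{proposition}
\begin{proof}
We may assume that the weak homomorphism is irreducible. Evaluating the labels at its colour projectors gives a linear map $\cG(\Y)\to M_k$. By (T3), the image of $\Diff(\Y)$ commutes with every PVM, so it consists of scalars. By (T2), the colours of the reference points form a colour solution. Let $\mu$ be its homomorphism from Lemma~\ref{rigid}.

Suppose that $\mu=0$. Then all colour projectors are scalar, and we construct a classical homomorphism. Choose at each point a value whose projector is nonzero. Any such choice satisfies all arcs other than clause arcs, since each of their prohibitions involves only the colour at one of the two ends. At points of window sorts, choose a window whenever possible. What remains is a 2-CNF formula, with a unit clause for each point that has only one available value. The projectors satisfy each of its implications as an operator inequality. No projector $t$ satisfies $t\le1-t\le t$, so the formula is satisfiable. Hence $\Y\to\A$, a contradiction.

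So $\mu\ne0$. Every colour of every colour sort occurs on a plain coordinate, so no colour projector of a reference point is scalar. A projector that differs from a non-scalar projector by a scalar is equal to it. Thus all points of a colour sort have the same colour PVM.

The space $H=\mu(E_1)\C^k$ carries a representation of $\cB$, and $\dim H\le k/r<k$. For $\eta\in\Y(x)$, let $t_\eta$ be the projector of the bit $1$ or, for a window sort, of the value $1$. By (T1) and~\eqref{probe}, $t_\eta$ commutes with the images of the probes of $x$. Hence, for $a$ in the layout, $\mu(e_{1a})t_\eta\mu(e_{a1})$ is a projector on $H$ that depends only on the role of $a$. These projectors satisfy the role equations. If $x$ is a window sort, the window arcs show that only the values $0$ and $1$ occur on $\mu(E_a)$. The pin arcs then give the pins. We obtain a solution $T(\eta)$. For a pair related along an arc of kind $\kappa$, restricting to the shared coordinate shows that the two solutions are $\kappa$-compatible.

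Proposition~\ref{store}$(ii)$ now gives $\X\in\cK$ and codes $\Lambda_\eta$ on the whole domain of $\X$. Suppose that $x$ is the $i$-th of the $n$ sorts on the spine, and let $\omega$ be relevant for $\eta\in\Y(x)$. By (T1) and the neighbour property, $\omega$ is the $i$-th point of a directed $R_2$-walk with $n$ points. So $\omega\in\X(x)$. Therefore $\Lambda_\eta(S)=\Lambda_\eta(S\cap\X(x))$, and the codes restrict to a code map $\Y\leadsto\X$. For arcs of kind or, apply the condition on the board to sets that contain all points of the other sorts.
\end{proof}

\subsection{Images of tame structures}

A sorted structure \emph{spells} a word $b_1\cdots b_m\in\{0,1\}^*$ if it has a directed walk along word arcs whose sorts are $\mathrm{start},(b_1,0),(b_2,1),\dots,\mathrm{end}$.

\begin{proposition}\label{image}
Let $\Y$ be tame, and suppose that there is a code map $\Y\leadsto\X$ of dimension $k$. Then $\X$ has a tame induced substructure $\X'$ such that
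\begin{enumerate}
\item[$(i)$] $\X'$ spells every word spelled by $\Y$;
\item[$(ii)$] if $\X'\to\A$, then $\Y$ has a weak homomorphism to $\A$ of dimension at most $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $k$ is the least dimension of a code map $\Y\leadsto\X$. For each point $\eta$ of a colour sort, choose a relevant point on each minimal central projector of $\Lambda_\eta$. This gives a PVM $G_{\eta,\omega}\le p_\eta(\omega)$. Replace $\Lambda_\eta(S)$ by $\sum_{\omega\in S}G_{\eta,\omega}$. We still have a code map. It is irreducible by minimality, so only scalars commute with all codes.

Let $\X'$ be induced by the points that are relevant for some code. The neighbour property gives (T1) for $\X'$, and also $(i)$. Write $\cG=\cG(\X')$. The substitution
\[
\Phi(\ell_{\eta,c})=\sum_\omega\ell_{\omega,c}\otimes G_{\eta,\omega}
\]
does not increase degrees, and it sends each relation of $\Y$ to a combination of relations of $\X'$ with matrix coefficients. It therefore defines a linear map $\Phi\colon\cG(\Y)\to\cG\otimes M_k$ that preserves products. The slices of $\Phi(\ell_{\eta,c})$ lie in the commutative algebra generated by $G_\eta$.

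\emph{Step 1: the element $\Delta$.} By (T3), the slices of $\Phi(\Diff(\Y))$ commute with every code. Hence
\begin{equation}\label{scalar}
\Phi(\Diff(\Y))\subseteq\cG\otimes1.
\end{equation}
Let $\eta_x$ be the reference points of $\Y$, and define a linear map $\mu\colon\cH\to\cG\otimes M_k$ by $\mu(P_{x,c})=\Phi(\ell_{\eta_x,c})$. By (T1) and~\eqref{scalar}, the following holds.
\begin{equation}\label{commutes}
\text{For a probe $q$ of $x$ and $\eta\in\Y(x)$, the slices of $\mu(q)$ commute with $\Lambda_\eta$.}
\end{equation}
By (T2), $\mu$ satisfies the colour relations, and its slices at the two ends of a colour arc commute. Let $\mu_1,\mu_2$ be the two copies of $\mu$ in $\cG\otimes\cG\otimes M_k$, which use different factors $\cG$ and share the factor $M_k$. They satisfy the relations assumed in Lemma~\ref{two}, and so they satisfy (I2). By~\eqref{local} and~\eqref{commutes}, the slices of $\Delta$ commute with all codes. Thus we may regard $\Delta$ as an element of $\cG\otimes\cG$.

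\emph{Step 2: decomposing $\mu$.} Let $V\subseteq\cG$ be the least subspace with $\Delta\in V\otimes\cG$. Its elements have degree at most $D_0$. Consider the labels $\ell=\ell_{\omega,c}$ with $G_{\eta_x,\omega}\ne0$ for some $x$. From $\mu_1(h)\Delta=\mu_2(h)\Delta$ we get $(\ell\otimes1)\Delta=(1\otimes\ell)\Delta$. So these labels preserve $V$. They commute on $V$, because
\[
(\ell\ell'\otimes1)\Delta=(\ell\otimes\ell')\Delta=(1\otimes\ell'\ell)\Delta
\]
and, by the commutation in (I2), $(\ell\ell'\otimes1)\Delta=(\ell\otimes1)\Delta(1\otimes\ell')=(1\otimes\ell\ell')\Delta$; the same identities hold with $\ell,\ell'$ exchanged. Being idempotent, they are simultaneously diagonalisable on $V$.

For a joint eigenvector $v$ we have $\mu(h)(v\otimes1)=v\otimes\pi(h)$, where $\pi(P_{x,c})$ is a sum of projectors of $G_{\eta_x}$. These projectors form a colour solution in $M_k$. By Lemma~\ref{rigid}, $\pi$ is a $*$-representation of $\cM$, and it is unital since $\mu_1(1)\Delta=\Delta$. Let $\pi_1,\dots,\pi_m$ be the distinct representations obtained; possibly $m=0$. For each $j$ choose an eigenvector $v_j$ and a functional $\lambda_j$ with $\lambda_j(v_j)=1$. Define $\chi_j(u)=\lambda_j(uv_j)$ in degrees up to $2D_0$, and extend it linearly to $\cG$. Then $\pi_j(h)=\mu(h)^{\chi_j}$. Put $\delta_j=(\chi_j\otimes\mathrm{id})(\Delta)$.

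Applying $\chi_j$ to the first factor of the last identity in~\eqref{delta} gives
\begin{equation}\label{bracket}
[\mu(h),1\otimes\pi_j(g)]=\delta_j\otimes[\pi_j(h),\pi_j(g)].
\end{equation}
Applying $\chi_j\otimes\chi_i$ to $\Delta\mu_1(h)=\Delta\mu_2(h)$ gives $\chi_i(\delta_j)(\pi_j-\pi_i)=0$. So $\chi_i(\delta_j)=0$ for $i\ne j$, and~\eqref{bracket} shows that the images of $\pi_i$ and $\pi_j$ commute. Define
\[
\nu(h)=\mu(h)-\sum_j\delta_j\otimes\pi_j(h).
\]
By~\eqref{bracket}, the slices of $\nu$ commute with the image of every $\pi_j$.

They also commute with each other. Indeed, expand the first factor of $\Delta$ in joint eigenvectors, and slice the identity $[\mu_2(h),\mu_1(g)]=[\mu_1(h),\mu_1(g)]\Delta$. After substituting the definition of $\nu$, this gives
\[
[\nu(h)^\varphi,\nu(g)^\psi]=\sum_jc_j[\pi_j(h),\pi_j(g)],
\]
with scalars $c_j$ that depend only on $\varphi,\psi$. The left-hand side commutes with every $\pi_j(\cM)$. Taking $h=E_I$ and $g=X_{IJ}$ forces $c_j=0$, since $\pi_j([E_I,X_{IJ}])$ does not commute with $\pi_j(E_I)$.

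The slices of $\nu(P_{x,c})$ lie in the algebra of $G_{\eta_x}$, so they are normal. Hence there are a PVM $(e_z)$ of nonzero projectors, commuting with all $\pi_j(\cM)$, and distinct linear maps $\nu_z\colon\cH\to\cG$, such that $\nu(h)=\sum_z\nu_z(h)\otimes e_z$.

\emph{Step 3: there is only one $z$.} For a colour arc $(x,y)$, choose a coordinate $a$ outside both frames, and put $f=e_z\prod_j\pi_j(E_a)$. This projector is nonzero, since the $\pi_j$ are commuting unital representations of $M_r(\cB)$ on the range of $e_z$. For non-background colours,
\begin{equation}\label{reference}
\mu(P_{x,c})(1\otimes f)=\nu_z(P_{x,c})\otimes f,\qquad \mu(P_{y,c})(1\otimes f)=\nu_z(P_{y,c})\otimes f.
\end{equation}
Every colour sort lies on a colour arc. So each $\nu_z$ satisfies the colour relations, and hence (I1). Consequently, for any arc $(x,y)$ and $z\ne z'$, the maps $\nu_z,\nu_{z'}$ differ on a probe of $x$ or on a probe of $y$.

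If they differ on a probe $q$ of $x$, then $e_z\Lambda_\eta(S)e_{z'}=0$ for all $\eta\in\Y(x)$. This follows from~\eqref{commutes}, as the slices of $\nu(q)$ are combinations of slices of $\mu(q)$. Thus, for any related pair $(\eta,\eta')$,
\[
e_z\Lambda_\eta(S)\Lambda_{\eta'}(S')e_z=\big(e_z\Lambda_\eta(S)e_z\big)\big(e_z\Lambda_{\eta'}(S')e_z\big).
\]
The compressions $b_\eta(S)=e_z\Lambda_\eta(S)e_z$ are therefore positive contractions that satisfy all the commutation and annihilation conditions of a code map, stated in terms of differences.

Replace each $b_\eta(S)$ by its support projector. Commutation and the nand conditions are preserved. The or conditions are preserved because the kernel of $b_\eta(S)$ lies in the range of $1-b_\eta(S)$. Each new difference vanishes outside the central support of the old one, so Fact~\ref{support} preserves the conditions on differences. We obtain a code map on the range of $e_z$. By minimality, $e_z=1$. From now on we regard $\nu$ as a map into $\cG$, so that
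\begin{equation}\label{form}
\mu(h)=\nu(h)\otimes1+\sum_j\delta_j\otimes\pi_j(h).
\end{equation}

\emph{Step 4: $\X'$ is tame.} For a colour arc $(x,y)$, take a related pair $(\eta,\eta')$ from (T2) for $\Y$, and take $f$ as in Step~3. Choose $\omega,\omega'$ with $G_{\eta,\omega}G_{\eta',\omega'}f\ne0$. These points are related in $\X'$. Multiplying~\eqref{reference} on the left by $G_{\eta,\omega}G_{\eta',\omega'}$ shows that their non-background labels are $\nu(P_{x,c})$ and $\nu(P_{y,c})$. This proves (T2).

For (T3), let $\omega\in\X'(x)$, and choose $\eta\in\Y(x)$ with $p=p_\eta(\omega)\ne0$. Let $\varphi$ be a functional on $\cG$ that vanishes on the labels of all probe neighbours of $\omega$ in $\X'$. We must show that it vanishes on $\Diff(\X')$.

For each probe neighbour $\eta'$ of $\eta$, we have $G_{\eta',\omega'}p=0$ unless $\omega'$ is a probe neighbour of $\omega$. So $\Phi(\ell_{\eta',c})^\varphi p=0$. By (T3) for $\Y$ and~\eqref{scalar}, the $\varphi$-slices of $\Phi(\Diff(\Y))$ are zero. It follows that $\mu(h)^\varphi p=0$ for all $h$ in the span of the probes of $x$.

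Take $h=E_I$ for a piece $I$ of $x$, and form the commutator with $\pi_j(X_{IJ})$, which commutes with $p$ by~\eqref{commutes}. Using~\eqref{form}, we get $\varphi(\delta_j)\,\pi_j(U_{IJ}-U_{JI})\,p=0$. Multiplying on the left by $\pi_j(U_{IJ})$ gives $\varphi(\delta_j)\pi_j(E_I)p=0$. Summing over $I$ gives $\varphi(\delta_j)=0$.

Thus $\Phi(\ell_{\eta',c})^\varphi$ is the scalar $\varphi(\nu(P_{y,c}))$, for every colour sort $y$, every $\eta'\in\Y(y)$, and every non-background $c$. So $\varphi(\ell_{\omega',c})=\varphi(\nu(P_{y,c}))$ for all $\omega'\in\X'(y)$, and $\varphi$ vanishes on $\Diff(\X')$.

\emph{Step 5: proof of $(ii)$.} Let $g\colon\X'\to\A$ be a homomorphism. For $\eta$ of a colour sort, put $Q_{\eta,v}=\sum_{g(\omega)=v}G_{\eta,\omega}$. For $\eta$ of a window sort $x$, let $S_0,S_1\subseteq\X'(x)$ be the preimages of $0,1$, and define $Q_\eta$ on each minimal central projector $z$ of $\Lambda_\eta$ as follows. If some point relevant on $z$ is sent to a window, give all of $z$ that value. Otherwise give $\Lambda_\eta(S_1)z$ the value $1$, and give the rest of $z$ the value $0$.

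In all cases, a value occurs on $z$ only if it is the image of a point relevant on $z$. Hence, along arcs of kinds $1$ and $2$, the PVMs commute and forbidden pairs have product zero. For clause arcs, note that
\[
Q_{\eta,1}\le\Lambda_\eta(S_1),\qquad Q_{\eta,0}\le1-\Lambda_\eta(\X(x)\setminus S_0).
\]
Since $\X'$ is induced, no nand arc of $\X$ relates two points sent to $1$, and no or arc relates two points sent to $0$. So the prohibitions of clause arcs hold as well.
\end{proof}

\section{Proof of the main theorem}\label{final}

Fix a recursively enumerable language $L$. Call a sorted structure \emph{admissible} if it spells no word, or if it spells exactly one word and that word is in $L$. Note that a structure is not admissible if it spells all the words of a non-admissible one.

\subsection{Closing the loop}

From an index $e$ of a set of boards, we have computed a signature, a template $\A_e$, and a degree bound. Let $\cK_e$ be the class of sorted structures all of whose induced obstructions are admissible. Being an obstruction is decidable, so the set of boards of members of $\cK_e$ is recursively enumerable, uniformly in $e$. By Kleene's recursion theorem~\cite{Soare}, some $e$ is itself an index of this set. Fix such an $e$, and write $\A=\A_e$ and $\cK=\cK_e$.

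\begin{theorem}\label{characterisation}
A sorted structure has a quantum homomorphism to $\A$ if, and only if, it belongs to $\cK$.
\end{theorem}
\begin{proof}
Members of $\cK$ have quantum homomorphisms by Proposition~\ref{complete}. For the converse, it suffices to show that a non-admissible obstruction $\Y$ has no weak homomorphism to $\A$. Suppose that it has one, of least dimension $k$.

Proposition~\ref{decode} gives a code map of dimension less than $k$ from $\Y$ to some $\X\in\cK$. Let $\X'$ be the tame induced substructure given by Proposition~\ref{image}. It spells all words of $\Y$, so it is not admissible. As $\X\in\cK$, it is not an obstruction, and therefore $\X'\to\A$. Proposition~\ref{image}$(ii)$ then gives a weak homomorphism from $\Y$ to $\A$ of dimension less than $k$, a contradiction.
\end{proof}

\subsection{The complexity bounds}

\begin{proof}[Proof of Theorem~\ref{main}]
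\emph{Lower bound.} For a word $w$, build $\X_w$ as follows. Take one point of each sort, and add a path of new points that spells $w$. Along word arcs, relate only consecutive points of this path. Along every other arc, relate all points of the appropriate sorts. This takes polynomial time.

Only word sorts have more than one point. Equation~\eqref{triangle} is derivable in degree three, so all points of one sort have the same labels. Thus $\Diff(\X_w)=0$, and $\X_w$ is tame.

Suppose that $\X_w\to\A$. The colours form a colour solution in $\C$. Its homomorphism $M_r(\cB)\to\C$ is zero, so every colour sort takes its background. The window arcs then exclude all windows, and the six clauses have a Boolean solution, which is impossible. So $\X_w$ is an obstruction, and it spells exactly $w$. By Theorem~\ref{characterisation}, $\X_w\qto\A$ if, and only if, $w\in L$.

\emph{Upper bound.} By Theorem~\ref{characterisation}, $\X\qto\A$ holds exactly when every induced substructure $\Y$ is not tame, or maps to $\A$, or is admissible. The second alternative is in NP. For the third, regard the word arcs of $\Y$ as a finite automaton. In polynomial time we find an accepted word, if there is one, and test whether any other word is accepted. At most one query to $L$ remains.

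The signature and $D$ are fixed. So $\cG(\Y)$ can be computed, and tameness tested, with polynomially many arithmetic operations and zero tests over $\mathbb Q$. Such a computation can be simulated in BPP by testing modulo random integers~\cite{Sch}, and $\mathsf{BPP}\subseteq\Pi_2^p$~\cite{Lau}. Hence $\qCSP(\A)\in(\Pi_2^p)^L$. This proves $(ii)$ and $(iii)$ for the binary structure $\A$.

\emph{Classical hardness.} By the Kochen--Specker theorem~\cite{KS}, there is a finite set of orthogonal triples of lines in $\mathbb R^3$ such that no assignment of bits to the lines gives each triple exactly one $1$. Take a minimal such set, which is connected. Let $\A_0$ have the pairs (line, bit) as elements. For each triple, give it a ternary relation, consisting of the three assignments to that triple with exactly one $1$. An instance has a quantum homomorphism to $\A_0$ exactly when no point is required to belong to two different lines: use the projectors onto the lines.

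An $n$-ary polymorphism of $\A_0$ gives a function $f_u\colon2^{[n]}\to\{0,1\}$ for each line $u$. For each triple $(u,v,w)$ and each partition $(S,S',S'')$ of $[n]$, we have $f_u(S)+f_v(S')+f_w(S'')=1$. Moving one element between two parts, and using connectivity, gives $f_u(S)=f_u(\emptyset)+\sum_{j\in S}c_j$ with integers $c_j$ independent of $u$. The $c_j$ are not all zero, by the choice of the triples. Since $f_u$ is Boolean, exactly one $c_j$ is nonzero. Selecting this $j$ is a minion homomorphism to the projections, so $\CSP(\A_0)$ is NP-complete~\cite{BOP}.

Finally, take the disjoint union of $\A$ and $\A_0$ over disjoint signatures. Its classical CSP is NP-complete. An instance with a point in constraints of both signatures has no quantum homomorphism, and every other instance splits into two independent parts. So its quantum CSP is polynomial-time equivalent to $\qCSP(\A)$, and $(i)$--$(iii)$ all hold.
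\end{proof}

\end{document}
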